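\documentclass{llncs}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{bm}
\usepackage{xspace}
\usepackage{mdframed}

\let\doendproof\endproof
\renewcommand\endproof{~\hfill$\qed$\doendproof}

\newcommand{\ep}{\varepsilon}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\mapmrf}{\textsc{Pairwise MAP MRF}\xspace}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\MIN}{MIN}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\cost}{cost}

\title{PTAS for MAP Assignment with Arbitrary Signs and
       Constant Update Time in Minor-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Fox-Epstein, Levin and Meierfrankenfeld gave a PTAS for the maximum a posteriori
assignment of a planar pairwise Markov random field with nonnegative weights.
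It takes time $L^{O(1/\ep)}n$ for $n$ variables and $L$ labels.
We obtain this bound for every graph class that excludes a minor and for weights
of both signs, with error at most $\ep$ times the gap between the best and the
worst assignment.
Our scheme is deterministic and fully dynamic: an edge insertion, an edge deletion
or a change of weights takes amortized time $L^{O(1/\ep)}$, independent of $n$.
The exponent is essentially optimal under the Exponential Time Hypothesis.
We also derive dynamic schemes for Maximum Weight Independent Set and
Correlation Clustering.
\end{abstract}

\section{Introduction}

A pairwise Markov random field (MRF) places a random label on each vertex of a graph.
The log-probability of a labeling is, up to a constant, a sum of one term per vertex
and one term per edge.
A most likely labeling, called a maximum a posteriori (MAP) assignment,
is a solution to the following problem.

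\begin{mdframed}[nobreak=true]
\noindent \mapmrf{}
\begin{description}
  \item[Instance:] a graph $G=(V,E)$ on $n$ vertices, labels $\LL=\{1,\dots,L\}$ with
    $L\ge2$, and integer-valued functions $\phi_v$ on $\LL$ for $v\in V$ and
    $\psi_{uv}$ on $\LL\times\LL$ for $uv\in E$.
  \item[Solution:] an assignment $\bm{x}\in\LL^V$.
  \item[Maximize:] $H(\bm{x})=\sum_{v\in V}\phi_v(x_v)+\sum_{uv\in E}\psi_{uv}(x_u,x_v)$.
\end{description}
\end{mdframed}

Let $\OPT$ and $\MIN$ be the largest and the smallest value of $H$, and let
$R=\OPT-\MIN$.
Fox-Epstein, Levin and Meierfrankenfeld~\cite{FLM} showed that if $G$ is planar and
all $\phi_v$ and $\psi_{uv}$ are nonnegative, then an assignment of value at least
$(1-\ep)\OPT$ can be found in time $O(\ep^{-2}L^{4/\ep}n)$.
They also showed that no multiplicative guarantee is possible with negative weights
unless P = NP.

We therefore ask for error at most $\ep R$.
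For nonnegative weights $R\le\OPT$, so this implies their guarantee.
It also makes sense for all weights, and it is the same for all ways of
writing a given function $H$ as a sum.
A lower bound of Marx~\cite{Marx} shows what running time to aim for.

\begin{proposition}\label{prop:lower}
Under the Exponential Time Hypothesis, for no $\delta>0$ can error $\ep R$ be achieved
in time $2^{\poly(1/\ep)}(nL)^{O((1/\ep)^{1-\delta})}$, even on grids.
\end{proposition}

Throughout, $h\ge4$ is fixed, and constants in $O(\cdot)$ depend only on $h$.
Planar graphs are $K_5$-minor-free.
The input values are at most $M\ge2$ in absolute value, and we use a word RAM with
$\Theta(\log(nLM))$-bit words.
Our first result removes the sign restriction and replaces planarity by
an excluded minor, while keeping linear time.

\begin{theorem}\label{thm:static}
Given $0<\ep<1$ and an instance of \mapmrf{} on a $K_h$-minor-free graph, with weights
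of any sign, one can deterministically find an assignment $\bm{x}$ with
$H(\bm{x})\ge\OPT-\ep R$ in time $L^{O(1/\ep)}n$.
\end{theorem}

The same cost per edge suffices when the instance changes over time.
An \emph{update} inserts an edge together with its function, deletes an edge,
or replaces one function $\phi_v$ or $\psi_{uv}$.
An existing edge is specified by a pointer returned when it was inserted.
We start from $n$ isolated vertices with $H=0$, and the graph is promised to remain
$K_h$-minor-free.
Our main result is the following.

\begin{theorem}\label{thm:main}
There is a deterministic data structure that is initialized in time $L^{O(1/\ep)}n$,
processes each update in amortized time $L^{O(1/\ep)}$, and maintains a number $p$ and
an implicit assignment $\hat{\bm{x}}$ with
\[
  \OPT-\ep R\;\le\;p\;\le\;H(\hat{\bm{x}}).
\]
It reports $p$ in constant time and any label $\hat{x}_v$ in time
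$L^{O(1/\ep)}\log^2(nM)$.
\end{theorem}

We give two applications.
In the version of \textsc{Correlation Clustering} studied in~\cite{FLM}, each edge
has a nonnegative reward and asks either to join or to separate its ends.
One seeks a partition of the vertices that collects the largest total reward.

\begin{corollary}\label{cor:apps}
In $K_h$-minor-free graphs, a $(1-\ep)$-approximation of the optimal value of
\textsc{Maximum Weight Independent Set} or of \textsc{Correlation Clustering}
can be maintained in amortized time $2^{O(1/\ep)}$ per edge insertion or deletion.
For the former problem, changes of vertex weights can be supported as well, with
amortized time $2^{O(1/\ep)}\log n$ per update.
\end{corollary}

\subsection{Outline}

Section~\ref{sec:prior} discusses earlier work.
Section~\ref{sec:signs} rewrites the objective so that signs cause no harm, and
Section~\ref{sec:decomp} proves a decomposition lemma.
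Section~\ref{sec:ptas} gives the data structure and proves
Theorems~\ref{thm:static} and~\ref{thm:main}.
Section~\ref{sec:conclusions} lists what remains open.
The appendix contains the proofs of Proposition~\ref{prop:lower},
Corollary~\ref{cor:apps}, and three lemmas that follow known arguments.

\section{Prior Work}\label{sec:prior}

The scheme of~\cite{FLM} applies Baker's technique~\cite{Baker}: delete one of several
thin sets and solve the rest by dynamic programming.
Wang~\cite{Wang} studied the same approach to MAP.
The technique runs in linear time on graphs that exclude an apex graph as a
minor~\cite{Eppstein}.
For an arbitrary excluded minor, it runs in polynomial time~\cite{Grohe,DHK,Tazari}.
For nonnegative weights, Romero, Wrochna and \v{Z}ivn\'y~\cite{RWZ} obtained a PTAS on
the still larger family of fractionally treewidth-fragile classes.
They solve a Sherali--Adams relaxation, whose size is a polynomial in $n$ of degree
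depending on $\ep$.

Error relative to $\OPT-\MIN$ is known as differential approximation~\cite{DP}.
For two labels and both signs, Bansal, Bravyi and Terhal~\cite{BBT} gave a
linear-time scheme for planar Ising models.
Hermelin et al.~\cite{HKNP} treated quadratic Ising objectives in linear time on
apex-minor-free graphs, and in quadratic time on minor-free graphs with unit weights.
Lemma~\ref{lem:range} plays the role of the lower bound on the optimum in~\cite{BBT}.
The bound that it gives for a single assignment does not depend on $L$.

The closest work is the dynamic version of Baker's technique by Korhonen, Nadara,
Pilipczuk and Soko{\l}owski~\cite{KNPS}.
They approximate the maximum weight of an independent set, by way of a binary
constraint problem with a null label, in apex-minor-free graphs.
Their amortized update time is $f(\ep)\,n^{o(1)}$, with $f$ doubly exponential.
They ask for polylogarithmic time and for an extension to all excluded minors, and
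they note that for the latter they know of no near-linear static scheme.
Corollary~\ref{cor:apps} answers both questions for independent sets with integer weights.

We take three ideas from~\cite{KNPS}: a null label, a hierarchy of periodically rebuilt
instances, and the merging of solved regions that have the same neighborhood.
Their hierarchy loses accuracy at every level, which limits its depth.
Ours is ordered by weight.
Each vertex is eliminated at a single level, and each update is charged to a constant
number of levels.

\section{\mapmrf{} with Weights of Both Signs}\label{sec:signs}

Let $d=O(1)$ be such that every $K_h$-minor-free graph is
$d$-degenerate~\cite{Kostochka}.
Such a graph has an orientation with out-degrees at most $d$.

Call label $1$ the \emph{default}, and define the \emph{factors}
\begin{align*}
 f_{uv}(\alpha,\beta)&=\psi_{uv}(\alpha,\beta)-\psi_{uv}(\alpha,1)
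     -\psi_{uv}(1,\beta)+\psi_{uv}(1,1),\\
 f_v(\alpha)&=\phi_v(\alpha)-\phi_v(1)
     +\sum_{u:\,vu\in E}\bigl(\psi_{vu}(\alpha,1)-\psi_{vu}(1,1)\bigr).
\end{align*}
Then $H(\bm{x})=H(\bm{1})+\sum_f f(\bm{x})$, and a factor vanishes whenever one of its
variables has the default label.
Factors that are identically zero are ignored.
The \emph{weight} of a factor is $\|f\|=\max|f|$.
The weight $w(v)$ of a vertex is the total weight of the factors that contain it, and
$W=\sum_v w(v)$.

An update \emph{touches} the vertex, or the two ends of the edge, that it names.
It changes at most three factors, and only touched vertices change weight.
All these quantities can be maintained in time $O(L^2)$ per update.

\begin{lemma}\label{lem:range}
Every assignment $\bm{x}$ satisfies $\sum_f|f(\bm{x})|=O(R)$.
Consequently $W=O(L^2R)$.
\end{lemma}

\begin{proof}
Put $a_v=f_v(\bm{x})$ and $b_{uv}=f_{uv}(\bm{x})$, with $b_{uv}=0$ for non-edges.
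For $S\subseteq V$, let $P(S)$ be the value of the assignment that agrees with $\bm{x}$
on $S$ and is default elsewhere.
For disjoint $A$ and $B$,
\[
 \Bigl|\sum_{u\in A,\,v\in B}b_{uv}\Bigr|
 =|P(A\cup B)-P(A)-P(B)+P(\emptyset)|\le2R.
\]
Splitting $V\setminus B$ by the sign of the inner sum gives
$\sum_{u\notin B}|\sum_{v\in B}b_{uv}|\le4R$.

Now let $B$ be uniformly random.
Toggling a vertex $v$ changes the inner sum of $u$ by $|b_{uv}|$, so $u$ contributes at
least $\frac14\max_v|b_{uv}|$ in expectation.
Thus $\sum_u\max_v|b_{uv}|\le16R$, and the orientation gives
$\sum_{uv\in E}|b_{uv}|\le16dR$.
Comparing $P(\{v:a_v>0\})$ with $P(\{v:a_v<0\})$ then gives $\sum_v|a_v|\le R+16dR$.

The second claim follows because $\|f\|\le L^2\,\mathbb{E}|f(\bm{x})|$ for uniformly
random $\bm{x}$.
\end{proof}

\section{Decomposing Minor-Free Graphs}\label{sec:decomp}

Put $a=h-2$.
We use the following theorem of Demaine, Hajiaghayi and Kawarabayashi~\cite{DHK}.
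Given a $K_h$-minor-free graph and an integer $k\ge2$, one can partition the vertices
into $k$ classes, in time polynomial in the size of the graph and $k$, so that deleting
any one class leaves treewidth $O(k)$.
We will apply it only to small graphs.

We also need three lemmas, which are proved in the appendix.
The first is standard.
The second is the separator theorem of Alon, Seymour and Thomas~\cite{AST} with vertex
costs; its planar case is due to Djidjev~\cite{Djidjev}.
The third follows the contraction method of~\cite{CHW,LR}.

\begin{lemma}\label{lem:count}
In a $K_h$-minor-free bipartite graph with sides $A$ and $B$, at most $d|A|$ vertices of
$B$ have degree more than $a$, and the vertices of $B$ have $O(|A|)$ distinct nonempty
neighborhoods.
\end{lemma}

\begin{lemma}\label{lem:sep}
Given a $K_h$-minor-free graph with nonnegative integer costs $c$ and masses on its
vertices, one can find in polynomial time a vertex set of cost $O(\|c\|_2)$ whose
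removal leaves no component with more than half of the total mass.
\end{lemma}

\begin{lemma}\label{lem:small}
Given a $K_h$-minor-free graph on $N$ vertices and $0<\delta\le1/2$, one can find in time
$\poly(1/\delta)N$ at most $\delta N$ vertices whose removal leaves components of size
$\poly(1/\delta)$.
\end{lemma}

Eliminating variables creates terms with more than two arguments, so we work with
set families.
A family $\EE$ of distinct nonempty sets of at most $a$ vertices is \emph{admissible}
if its vertex--set incidence graph is $K_h$-minor-free.
Its \emph{primal graph} joins two vertices when some set contains both.
Restricting all sets to a subset of the vertices, and dropping empty and repeated sets,
preserves admissibility.
The primal graph need not be $K_h$-minor-free, but deletions can be transferred to it
from the incidence graph.

\begin{lemma}\label{lem:transfer}
Let $\EE$ be an admissible family on $U$, with incidence graph $I$ and primal graph $P$,
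and let $c$ be positive integer costs on $U$.
In polynomial time one can extend $c$ to $\EE$ so that the following hold.
\begin{enumerate}
\item[(a)] $\sum_{e\in\EE}c(e)^i=O(\sum_{v\in U}c(v)^i)$ for $i=1,2$.
\item[(b)] From any $Y\subseteq V(I)$ one can compute $X\subseteq U$ with $c(X)\le c(Y)$
  such that each component of $P-X$ lies in a component of $I-Y$, and
  $\tw(P-X)<a(\tw(I-Y)+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Sort $U$ as $v_1,v_2,\dots$ by nonincreasing cost, and write each set as a list in this
order.
Order the sets arbitrarily.
The \emph{tail} of $e$ is what remains after removing the longest prefix that $e$ shares
with an earlier set.
Let $c(e)$ be the total cost of the tail.
If the tail is nonempty, call its first vertex the \emph{pivot}; then $c(e)$ is at most
$a$ times the cost of the pivot.

The prefixes that end at the pivots are distinct for distinct sets.
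Those with a pivot among $v_1,\dots,v_m$ are neighborhoods in a subgraph of $I$ with side
$\{v_1,\dots,v_m\}$, so there are $O(m)$ of them by Lemma~\ref{lem:count}.
As this holds for every $m$, we get (a).

For (b), let $X$ consist of $Y\cap U$ and the tails of the sets in $Y$.
If $e\in Y$ and $e\setminus X\neq\emptyset$, then $e\setminus X$ lies in an earlier set.
By induction, every nonempty $e\setminus X$ lies in a set that is not in $Y$.
So the ends of every edge of $P-X$ have a common neighbor in $I-Y$, which gives the claim
on components.
For the treewidth, take a tree decomposition of $I-Y$, replace each set in a bag by its
members, and delete $X$.
\end{proof}

\begin{lemma}\label{lem:decomp}
Let $\EE$ be an admissible family on a disjoint union $Q\cup T$, and let $2\le k\le g$ be
integers.
Suppose $Q$ has integer weights $w(v)\in[\omega,2^g\omega]$, and let
$2^g\omega\le\tau\le4^g\omega$.
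In time $2^{O(g)}(|Q|+|T|)$ one can find $Z\subseteq Q$ and a set of \emph{colors}
$\chi(v)\subseteq\{1,\dots,kg\}$ for each $v\in Q\setminus Z$ with the following
properties, where $P$ is the primal graph induced on $Q\setminus Z$.
\begin{enumerate}
\item[(a)] $w(Z)=O\bigl(\tau|T|+\sum_{v\in Q}w(v)^2/\tau\bigr)$.
\item[(b)] Each component of $P$ meets at most $r=2^{O(g)}$ sets of $\EE$, and these sets
  together contain at most $a$ vertices of $T$.
\item[(c)] Each vertex has $O(g)$ colors, and deleting from $P$ all vertices that have any
  one given color leaves treewidth $O(k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: small components.}
By Lemma~\ref{lem:count}, the incidence graph has $O(|Q|+|T|)$ vertices.
Apply Lemma~\ref{lem:small} to it with $\delta=8^{-g}$.
Put into $Z$ every vertex of $Q$ that is removed or belongs to a removed set.
This adds weight $O(4^{-g}\omega(|Q|+|T|))$, which is within (a) because
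$4^{-g}\omega\le\omega^2/\tau\le\tau$.

Let $P_0$ be the primal graph on the rest of $Q$.
Each of its components has at most $r=2^{O(g)}$ vertices and meets at most $r$ sets.
The remaining steps treat each component separately, in time $\poly(r,g)$.

\emph{Step 2: cheap separators.}
Write $\mu(U)=\sum_{v\in U}w(v)^2$.
By Lemmas~\ref{lem:sep} and~\ref{lem:transfer}, every connected set $U$ of $P_0$ has a
subset $X_U$ of weight $O(\sqrt{\mu(U)})$ such that each component $U'$ of
$P_0[U]-X_U$ has $\mu(U')\le\mu(U)/2$.
Call these components the children of $U$, and recurse, starting from the components of
$P_0$.
Add $X_U$ to $Z$ whenever $\mu(U)>\tau^2$.
Since $\mu$ halves along each branch, the added weight is, up to a constant, at most
\[
 \sum_{U:\,\mu(U)>\tau^2}\sqrt{\mu(U)}
 =\sum_v w(v)^2\!\!\sum_{U\ni v:\,\mu(U)>\tau^2}\frac1{\sqrt{\mu(U)}}
 =O\Bigl(\sum_v w(v)^2/\tau\Bigr).
\]
The neighborhood $N(U)$ in $P_0$ lies in the separators of the ancestors of $U$.
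So if $\mu(U)\le\tau^2$, then $(X_U\cup N(U))\setminus Z$ has weight $O(\tau)$, again by
a geometric sum.

\emph{Step 3: few vertices of $T$.}
This is a bottom-up marking argument, as in protrusion decompositions~\cite{Kim}.
Call a connected set of $P_0-Z$ \emph{wide} if the sets of $\EE$ that meet it contain
more than $a$ vertices of $T$ in total.
While a wide set exists, choose a lowest $U$ in the recursion that contains one, record
that wide set, and add $X_U\cup N(U)$ to $Z$.
Here $\mu(U)\le\tau^2$, since otherwise $X_U\subseteq Z$ and the wide set would lie in a
child.
So each round adds weight $O(\tau)$.

A later wide set avoids $X_U\cup N(U)$.
If it met $U$, it would lie in a child of $U$, contrary to the choice of $U$.
Hence no set of $\EE$ meets two recorded sets.
In the incidence graph, contract each recorded set together with the sets of $\EE$ that
meet it.
Each resulting vertex has more than $a$ neighbors in $T$, so there are at most $d|T|$
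rounds by Lemma~\ref{lem:count}.
This proves (a) and (b).

\emph{Step 4: colors.}
We use multiplicative weights~\cite{AHK} in each component of $P$.
Start with $\chi(v)=\emptyset$.
For $\gamma=1,\dots,kg$, let $c(v)=2^{|\chi(v)|}$ and extend $c$ by
Lemma~\ref{lem:transfer}.
Let $Y$ be the cheapest class in the partition of the incidence graph given
by~\cite{DHK}, and give color $\gamma$ to the corresponding set $X$.
Deleting $X$ leaves treewidth $O(k)$.
Each round multiplies the total cost of the vertices by $1+O(1/k)$.
The final total is $r\,2^{O(g)}$, so $|\chi(v)|=O(g)$.
\end{proof}

\section{PTAS for \mapmrf{} on Dynamic Minor-Free Graphs}\label{sec:ptas}

Let $k=\lceil C_0/\ep\rceil$, where $C_0\ge4$ is a sufficiently large constant.
Let $\Lambda$ be the least power of two with $\Lambda\ge L^2$, and let
$g=k\log_2\Lambda$.
We write $\Gamma$ for any bound of the form $2^{O(g)}=L^{O(1/\ep)}$.

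We run $g$ independent copies of the structure, one for each \emph{shift}
$s\in\{0,\dots,g-1\}$.
Fix $s$, and put $\tau_j=2^{gj-s}$ for $j\ge0$.
A number, or a factor or vertex of that weight, has \emph{level} $j$ if it lies in
$[\tau_j,\tau_{j+1})$.
Weight zero has no level.
A vertex of level $j$ is \emph{borderline} if $w(v)<\Lambda^3\tau_j$.

The structure has one \emph{stage} per level.
Stage $j$ eliminates vertices of level $j$ by dynamic programming and hands tables on
heavier vertices to stage $j+1$.
Changes in value are ignored until their total weight matters.
Changes in connectivity cannot be ignored, because an outdated table could join heavy
vertices in a way that creates a $K_h$ minor together with newer edges.
A local repair procedure prevents this.

\subsection{The Data Structure}

The tables are stored in a rooted forest.
Each node $t$ belongs to a stage and has a \emph{scope} $S(t)$ of at most $a$ vertices.
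For each color $\gamma\in\{1,\dots,kg\}$ it has a table
$F_t^\gamma:\LL^{S(t)}\to\mathbb{Z}$.
A \emph{leaf} represents a current factor: its scope is the set of variables of the
factor, and all its tables equal the factor.

Every other node $t$ is \emph{inner}.
It \emph{owns} a set $C(t)$ of vertices and \emph{freezes} a set $Z(t)$.
The scopes of its children lie in the disjoint union $C(t)\cup Z(t)\cup S(t)$.
Its \emph{local objective} $\Phi_t^\gamma$ is the sum of the tables of its children, with
the frozen vertices set to the default.
When $t$ is created, $F_t^\gamma$ is computed by maximizing $\Phi_t^\gamma$ over the labels
of $C(t)$, subject to vertices of color $\gamma$ taking the default.
We store a maximizer for each entry.
Tables are never modified afterwards.

Given a list of nodes and disjoint vertex sets $C$ and $Z$, link two nodes if their scopes
share a vertex of $C$.
The connected groups are called \emph{classes}.
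The \emph{boundary} of a class is the union of its scopes, minus $C\cup Z$.
An inner node $t$ is \emph{sound} if $S(t)$ is empty or is the boundary of some class of
its children with respect to $C(t)$ and $Z(t)$.
Leaves are sound.

\begin{mdframed}[nobreak=true]
\noindent\textsc{Combine}$(\NN,C,Z)$:
\begin{enumerate}
\item Give each class of $\NN$ a new parent whose scope is the boundary of the class.
  It owns the vertices of $C$, and freezes the vertices of $Z$, that occur in the class.
\item Join parents of equal scope by a balanced binary tree of new nodes of that scope,
  which own and freeze nothing.
\item Return the top nodes. They have distinct scopes.
\end{enumerate}
\noindent\textsc{Repair}$(t)$: while $t$ is not sound,
\begin{enumerate}
\item replace $t$, among the children of its parent, by the result of
  \textsc{Combine}(children of $t$, $C(t)$, $Z(t)$), created in the stage of $t$;
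\item let $t$ be that parent.
\end{enumerate}
\end{mdframed}

New nodes are sound.
A replacement creates only nodes whose scopes are proper subsets of $S(t)$, and only the
parent can become unsound.
Roots will have empty scope, so an unsound node always has a parent.

A stage is built from the \emph{outputs} of the previous stage.
The nodes that replace an output are again outputs.
We put $T_{-1}=\emptyset$.

\begin{mdframed}[nobreak=true]
\noindent\textsc{Build}$(j)$:
\begin{enumerate}
\item Create a leaf for each factor of level $j$.
  The \emph{inputs} are these leaves and the outputs of stage $j-1$.
\item For each vertex $v$ in an input scope, let $u_j(v)$ be the weight of the new leaves
  that contain $v$, plus $u_{j-1}(v)$ if $v\in T_{j-1}$.
  Put $v$ into
  \begin{itemize}
  \item $Q_j$ if $\Lambda^3\tau_j\le w(v)<\tau_{j+1}$;
  \item $T_j$ if $w(v)\ge\tau_{j+1}$ and $u_j(v)\ge\Lambda^2\tau_{j+1}$;
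  \item $Z_j'$ otherwise.
  \end{itemize}
\item Let $\NN=\textsc{Combine}(\text{inputs},\emptyset,Z_j')$.
\item Apply Lemma~\ref{lem:decomp} to the nonempty scopes of $\NN$, with $Q=Q_j$, $T=T_j$,
  $\omega=\tau_j$ and $\tau=\Lambda\tau_{j+1}$.
  This gives a set $Z_j$ and colors.
\item Run $\textsc{Combine}(\NN,Q_j\setminus Z_j,Z_j)$.
  A returned node of empty scope is a \emph{root}.
  The others are the outputs of stage $j$.
\end{enumerate}
\end{mdframed}

We record unprocessed changes by \emph{tokens}.
Let $m_j$ be the number of tokens at level $j$, and call $D=\sum_j m_j\tau_{j+1}$ the
\emph{debt}.
Let $J$ be the level of $W+D$, let $n_i$ be the number of vertices of weight at least
$\tau_i$, and put
\[
 \cost(j)=|T_{j-1}|+\sum_{i=j}^{J}(1+n_i).
\]

\begin{mdframed}[nobreak=true]
\noindent\textsc{Update}:
\begin{enumerate}
\item For each changed factor, place one token at its old level and one at its new level.
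  If it has a leaf, remove the leaf and repair the parent.
\item For each touched vertex $v$, place one token at its old level and one at its new
  level.
  If a node $t$ owns $v$, move $v$ from $C(t)$ to $Z(t)$ and repair $t$.
\item While $D>W/(k\Lambda)$:
  \begin{enumerate}
  \item Compute $J$, and find the largest $j\le J$ with $\cost(j)\le20k\Lambda2^g\,m_j$.
  \item Discard all stages and tokens at levels $j$ and above.
  \item Run $\textsc{Build}(j),\dots,\textsc{Build}(J)$.
  \end{enumerate}
\end{enumerate}
\end{mdframed}

For each color $\gamma$, let $\rho^\gamma$ be $H(\bm{1})$ plus the sum of $F_t^\gamma$ over
all roots $t$.
We maintain
\[
 \eta=2\Lambda^2\sum_{j}\tau_j\cdot
   |\{v:\ v\text{ has level }j\text{ and is not borderline}\}|,
 \qquad
 p^{s,\gamma}=\rho^\gamma-4D-\eta .
\]

The assignment $\hat{\bm{x}}^{s,\gamma}$ is read from the roots downwards.
A node receives labels for its scope, labels its owned vertices by the stored maximizer,
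gives its frozen vertices the default, and passes these labels to its children.
The final label of a vertex is the one chosen by its owner, or the default if it has no
owner.
We let $p$ be the largest $p^{s,\gamma}$ and $\hat{\bm{x}}$ the corresponding assignment.

\subsection{Invariants}

We regard all stages as built, and empty, at the start, and we regard the stages above $J$
as rebuilt in step 3.
Thus the last build of a stage is never earlier than that of a lower stage.
Tokens at level $j$ disappear exactly when stage $j$ is rebuilt.

A \emph{ghost} is a leaf that has been removed since its stage was last built.
Each ghost has its own token, so ghosts have total weight at most $D$.
Let $w^\dagger(v)$ be the weight of the ghosts that contain $v$.
The number $u_j(v)$ is the weight of a set $\UU_j(v)$ of leaves and ghosts that contain $v$.
Hence
\begin{equation}\label{eq:u}
 u_j(v)\le w(v)+w^\dagger(v),\qquad \sum_v w^\dagger(v)\le2D .
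\end{equation}
The members of $\UU_j(v)$ that are still leaves were current factors when stage $j$ was
built.
So their total weight is at most the weight that $v$ had then.

All tokens and nonempty stages have level at most $J$.
Indeed, a nonempty stage $j$ has a leaf or a ghost, or else $T_{j-1}\neq\emptyset$, and
each case gives $\tau_j\le W+D$, the last by~\eqref{eq:u}.
Also $\textsc{Build}(J)$ has $T_J=\emptyset$, so it leaves no outputs without a parent.

Call a vertex $v$ of level $\ell$ \emph{settled} if it is not borderline, has not been
touched since stage $\ell$ was last built, and is not in $Z_\ell$.
A vertex owned in stage $\ell$ is settled and has level $\ell$, because a touch ends
ownership.
In particular, a vertex has at most one owner.
A settled vertex of level $\ell$ is not in $T_\ell$, and it had no factor of higher level
when the higher stages were built.
Therefore
\begin{equation}\label{eq:settled}
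 \text{a settled vertex of level $\ell$ is frozen only in stages below $\ell$.}
\end{equation}

The next lemma justifies step 4 of \textsc{Build}.

\begin{lemma}\label{lem:admissible}
In $\textsc{Build}(j)$, the nonempty scopes returned by either call to \textsc{Combine} form
an admissible family.
\end{lemma}

\begin{proof}
The scopes have size at most $a$: this holds for the inputs by induction, and it is
preserved by Lemma~\ref{lem:decomp}(b).
All nodes are sound at this point.
We claim that every node $t$ with nonempty scope satisfies one of two conditions in the
current graph $G$:
\begin{itemize}
\item $S(t)$ is a single vertex or an edge; or
\item some connected set of vertices owned in the subtree of $t$ contains a neighbor of every
  vertex of $S(t)$.
\end{itemize}
This is clear for leaves.
For an inner node, take a class of children with boundary $S(t)$.
If the class contains no vertex of $C(t)$, it is a single child whose scope contains $S(t)$,
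and the claim is inherited.
Otherwise, take the vertices of $C(t)$ in the class together with the connected sets of its
members.
This union is connected and contains a neighbor of every boundary vertex.

The returned nodes have disjoint subtrees, so their connected sets are disjoint.
These sets also avoid the returned scopes.
After the first call, owned vertices weigh less than $\tau_j$ and scope vertices weigh at
least $\tau_j$; after the second call the same holds with $\tau_{j+1}$.
Contract the connected sets.
For each node of the first kind, add a vertex adjacent to its scope; as $h\ge4$, this creates
no $K_h$ minor.
The resulting graph contains the incidence graph.
\end{proof}

\subsection{Running Time}

\begin{lemma}\label{lem:time}
Updates take amortized time $\Gamma$, and a label of $\hat{\bm{x}}$ can be found in time
$\Gamma\log^2(nM)$.
\end{lemma}

\begin{proof}
\emph{Nodes.}
Give a list of nodes the potential $\sum_t2^{a|S(t)|}$.
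A replacement substitutes at most $2^a$ nodes of smaller scope for one node, so it does not
increase the potential of the list that contained it.
\textsc{Build} creates nodes with at most $r$ children, where we may assume $r\ge2$.
A node created by \textsc{Repair} has two children or a sublist of the children of the
replaced node.
So every node always has at most $q=r2^{a^2}$ children.
In the same way, Lemmas~\ref{lem:count} and~\ref{lem:admissible} show that stage $j$ always
has $O(|T_j|)$ outputs.

Replacements only shrink scopes.
So the primal graph of the children of $t$, restricted to $C(t)$, is a subgraph of the graph
$P$ of Lemma~\ref{lem:decomp} for that stage.
It has treewidth $O(k)$ once the vertices of color $\gamma$ are fixed.
A decomposition of width $O(k)$ can be found in time $2^{O(k)}\poly(q)$~\cite{RS}.
Dynamic programming then computes all tables of a new node in time $\Gamma$.

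\emph{Repairs.}
A replacement takes time $\Gamma$ and creates at most $2q$ nodes, all of smaller scope.
A credit of $(2q+1)^{|S(t)|}\Gamma$ on each node $t$ therefore pays for all later
replacements and for discarding nodes.
Since $a$ is constant, \textsc{Build} can supply this credit at cost $\Gamma$ per node.

\emph{Builds.}
Both ends of an edge factor of level $i$ weigh at least $\tau_i$, so there are $O(n_i)$
factors of level $i$.
Equal scopes are grouped by radix sort, after renumbering the vertices of the stage.
So $\textsc{Build}(i)$ takes time $\Gamma\cdot(1+n_i+|T_{i-1}|)$.
Directly after $\textsc{Build}(i-1)$ we have $|T_{i-1}|\le n_i$.
Hence rebuilding from level $j$ takes time $\Gamma\cost(j)$.

We keep a list of factors and a count of vertices for each level, in lazily initialized
arrays.
Levels are computed from most significant bits in constant time~\cite{FW}.
Scanning down from $J$ then finds the level $j$ of step 3(a) in time $\Gamma\cost(j)$ too.

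It remains to show that this level exists.
By~\eqref{eq:u}, each $v\in T_{j-1}$ has $\tau_j\le w(v)+w^\dagger(v)$.
Summing geometric series,
\[
 \sum_{j\le J}\tau_j\cost(j)
 \le(2W+4D)+2\sum_{i\le J}\tau_i(1+n_i)
 \le10(W+D).
\]
If $D>W/(k\Lambda)$, the right side is at most
$20k\Lambda D=20k\Lambda2^g\sum_j\tau_jm_j$.
So some $j\le J$ satisfies the test.
The rebuild removes at least $m_j\ge1$ tokens and takes time $\Gamma m_j$, while an update
creates $O(1)$ tokens.
The numbers $D$, $\eta$, $\rho^\gamma$ and $p$ are maintained within the same bound.

\emph{Queries.}
We walk from the owner of the vertex up to its root and decode back down.
After \textsc{Build}, a path has $O(\log n)$ nodes in that stage.
A replacement substitutes at most $q$ nodes of smaller scope for one node of a path, so it
does not increase the sum of $q^{|S(t)|}$ along the path.
Thus a path always has $O(q^a\log n)$ nodes per stage.
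There are $O(\log(nM))$ stages, since $D\le W=O(nM)$ after each update.
\end{proof}

\subsection{Correctness}

Call a leaf \emph{effective} if no ancestor freezes one of its variables.
Roots have empty scope, so each variable of an effective leaf is owned by an ancestor.
By~\eqref{eq:settled}, no ancestor of the owner of a vertex freezes that vertex.
So when labels are passed down from the roots, an effective leaf receives the labels chosen
by the owners, and any other leaf receives a default label and contributes zero.
Define
\[
 H^\circ(\bm{y})=H(\bm{1})+\sum_{f\text{ effective}}f(\bm{y}).
\]
We first compare the stored values with $H^\circ$, and then $H^\circ$ with $H$.

\begin{lemma}\label{lem:tables}
We have $H^\circ(\hat{\bm{x}}^{s,\gamma})\ge\rho^\gamma-3D$.
If $\bm{y}$ is default on all owned vertices of color $\gamma$, then
$\rho^\gamma\ge H^\circ(\bm{y})-3D$.
\end{lemma}

\begin{proof}
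Fix $\gamma$.
The \emph{defect} of an inner node $t$ is the largest absolute difference between its current
local objective and the one it had when created.
We view both as functions on $S(t)$ and the vertices that $t$ owned initially.
Up to the defect, $F_t^\gamma$ is at most the current local objective at the stored maximizer,
and at least the current local objective at any permitted labeling.
Summed over the forest, these inequalities telescope.
So it suffices to bound the total defect by $3D$.
Three events affect it.

Removing a leaf $f$ adds at most $\|f\|$ to the defect of its parent.

Replacing $t$ does not increase the total.
The new nodes have no defect.
Their tables sum to the maximum of the current $\Phi_t^\gamma$ over $C(t)$, which differs from
$F_t^\gamma$ by at most the defect of $t$.
So the parent gains at most the defect that disappears with $t$.

Moving $v$ from $C(t)$ to $Z(t)$ in stage $j$ adds at most $u_j(v)$.
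To see this, define $\lambda_{t'}(v)$ to be zero if $v\notin S(t')$.
Otherwise let it be $\|f\|$ for a leaf $f$, and for an inner node the sum of $\lambda(v)$ over
its children at creation.
Resetting $v$ to the default changes $F_{t'}^\gamma$ by at most $\lambda_{t'}(v)$.
By induction over time, removals and replacements never increase the sum of $\lambda(v)$ over
a list of children or of outputs.
By induction on $j$, this sum is at most $u_j(v)$ for the inputs of stage $j$, and hence also
for the children of $t$.

Defect moves only to the same or a higher stage.
So whatever arose in stage $j$ vanishes when stage $j$ is rebuilt, and we need only count
events since the last build of their stage.
Removals contribute at most the weight of the ghosts.
For a move of $v$ in stage $j$, the leaves in $\UU_j(v)$ weigh less than $\tau_{j+1}$ because
$v\in Q_j$.
The token placed at the old level of $v$ covers them.
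Finally, for each of its variables $v$, a ghost lies in $\UU_j(v)$ for at most one $j$ with
$v\notin T_j$.
So each ghost is counted at most three times in all, and the total defect is at most $3D$.
\end{proof}

\begin{lemma}\label{lem:missing}
If $\bm{y}$ is default on all vertices that are not settled, then
$|H(\bm{y})-H^\circ(\bm{y})|\le D+\eta$.
\end{lemma}

\begin{proof}
We bound the weight of the factors that have only settled variables but are not effective
leaves.
A factor without a leaf was changed after the stage of its level was last built, so it has a
token.
These factors weigh at most $D$.

For any other such factor, take the lowest ancestor that freezes one of its variables, say $v$
in stage $j$.
Let $\ell$ be the level of $v$; then $j<\ell$ by~\eqref{eq:settled}.
The vertex $v$ lies in every scope between the leaf and that ancestor, so the leaf belongs to
$\UU_j(v)$.
Vertices of $T_j$ are never frozen in stage $j$, so $v\notin T_j$.
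Thus either $u_j(v)<\Lambda^2\tau_{j+1}$, or $v$ weighed less than $\tau_{j+1}$ when stage $j$
was built.
In both cases the leaves in $\UU_j(v)$ weigh less than $\Lambda^2\tau_{j+1}$.
The sum over $j<\ell$ is at most $2\Lambda^2\tau_\ell$, and the sum over $v$ is at most $\eta$.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The time bounds are given by Lemma~\ref{lem:time}, applied to each of the $g$ copies.
Initialization only creates arrays indexed by the vertices.

Owned vertices are settled, so Lemmas~\ref{lem:tables} and~\ref{lem:missing} give
\[
 H(\hat{\bm{x}}^{s,\gamma})\ge\rho^\gamma-4D-\eta=p^{s,\gamma}.
\]
It remains to show that $p^{s,\gamma}\ge\OPT-O(R/k)$ on average over uniformly random $s$ and
$\gamma$.

Let $\bm{x}^*$ be optimal.
Obtain $\bm{y}$ from it by resetting to the default all unsettled vertices and all owned
vertices of color $\gamma$.
The same two lemmas give
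\begin{equation}\label{eq:lower}
 p^{s,\gamma}\ge H(\bm{y})-8D-2\eta .
\end{equation}
The difference $\OPT-H(\bm{y})$ is at most the sum of $|f(\bm{x}^*)|$ over the factors that
contain a reset vertex.
We consider the possible reasons for resetting a vertex $v$ of level $\ell$.
We will use that, as $s$ and $j$ vary, $\tau_j$ takes each power of two at most once.

\emph{The vertex is borderline or has color $\gamma$.}
It is borderline only if $\tau_\ell\in(w(v)/\Lambda^3,w(v)]$, which has probability at most
$3\log_2\Lambda/g=3/k$.
It has color $\gamma$ with probability $O(1/k)$, by Lemma~\ref{lem:decomp}(c).
By Lemma~\ref{lem:range}, the expected loss from these vertices is $O(R/k)$.

\emph{The vertex was touched after stage $\ell$ was built.}
Its last touch left a token at level $\ell$.
So these vertices weigh at most $D$ in total.

\emph{The vertex is untouched and lies in $Z_\ell$.}
Let $w_j$ denote the weights at the last build of stage $j$.
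By Lemma~\ref{lem:decomp}(a), the total weight of these vertices is at most a constant times
\begin{equation}\label{eq:z}
 \sum_j\sum_{v\in T_j}\Lambda\tau_{j+1}
 +\sum_j\sum_{v\in Q_j}\frac{w_j(v)^2}{\Lambda\tau_{j+1}} .
\end{equation}
In the first sum, \eqref{eq:u} shows that $\Lambda^2\tau_{j+1}$ is at most $2w^\dagger(v)$ or
at most $2w(v)$.
Terms of the first kind sum to $O(D)$.
Terms of the second kind sum to at most $4w(v)/\Lambda$ for each $v$, over all shifts together.
In the second sum, a vertex touched since the build has a token at level $j$ from its first
such touch, so these vertices contribute at most $D$.
Any other vertex has $w(v)=w_j(v)<\tau_{j+1}$ and contributes at most $2w(v)/\Lambda$ over all
shifts together.
Hence the expectation of~\eqref{eq:z} is $O(\mathbb{E}D+W/(g\Lambda))$.

Similarly, a vertex contributes to $\eta$ only when $\tau_\ell\le w(v)/\Lambda^3$, so
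$\mathbb{E}\eta\le4W/(g\Lambda)$.
After every update, each copy has $D\le W/(k\Lambda)$.
Finally, $W/\Lambda=O(R)$ by Lemma~\ref{lem:range}.
Substituting in~\eqref{eq:lower} gives $\mathbb{E}\,p^{s,\gamma}\ge\OPT-O(R/k)$.
For a large enough constant $C_0$, this implies $p\ge\OPT-\ep R$.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:static}]
Enter the instance by $O(n)$ updates, in total time $\Gamma n$.
The forest then has at most $\Gamma n$ nodes, and one downward pass reads off all of
$\hat{\bm{x}}$.
\end{proof}

\section{Discussion \& Conclusions}\label{sec:conclusions}

The time per edge of the planar scheme of~\cite{FLM}, up to the constant in the exponent,
is enough to handle any excluded minor, weights of both signs, and arbitrary updates.
By Proposition~\ref{prop:lower}, the exponent cannot be lowered to $(1/\ep)^{1-\delta}$ under
the Exponential Time Hypothesis.
The assignment has to be kept implicit.
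In a star whose edges reward agreement, one change at the center can force most labels of every
near-optimal assignment to change.

Our constant in the exponent is worse than that of~\cite{FLM}, and we have not implemented the
algorithm.
Two questions remain.
Can the bound of Theorem~\ref{thm:main} be achieved for every single update, without
amortization?
Can the logarithm for vertex weight changes in Corollary~\ref{cor:apps} be removed?

\appendix
\section{Elided Proofs}

\begin{proof}[of Proposition~\ref{prop:lower}]
In \textsc{Matrix Tiling}, each cell of a square grid has a nonempty set of pairs.
One chooses a pair or a blank for every cell.
Pairs in horizontally adjacent cells must agree in the first coordinate, and pairs in vertically
adjacent cells must agree in the second.
The goal is to maximize the number of nonblank cells.
Marx~\cite{Marx} proved that a PTAS with running time
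$2^{\poly(1/\ep)}N^{O((1/\ep)^{1-\delta})}$ on inputs of size $N$ would refute the Exponential
Time Hypothesis.

Use the choices of a cell as its labels, repeating the blank as needed.
Give reward $1$ to each nonblank cell and $-1$ to each violated edge.
Blanking one end of a violated edge never decreases $H$, so every assignment yields a tiling of
at least the same value, and the optima agree.
With $n$ cells, $\OPT\ge n/2$ and $\MIN\ge-2n$.
So $R\le5\OPT$, and error $\ep R$ gives a PTAS for \textsc{Matrix Tiling}.
\end{proof}

\begin{proof}[of Corollary~\ref{cor:apps}]
For independent sets with vertex weights $\beta_v\ge0$, use the labels ``out'' and ``in''.
A vertex that is in earns $\beta_v$.
Orient each edge away from its lighter end.
If both ends of an edge are in, charge the weight of its tail.
Dropping that tail never decreases $H$, so $\OPT$ is the maximum weight of an independent set.
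By degeneracy, $\OPT\ge\sum_v\beta_v/(d+1)$ and $\MIN\ge-d\sum_v\beta_v$.
Thus $R=O(\OPT)$, and Theorem~\ref{thm:main} applies after scaling $\ep$.

To allow weight changes, use instead the orientation of Brodal and Fagerberg~\cite{BF}.
For graphs of bounded arboricity it maintains bounded out-degrees in amortized time $O(\log n)$
per update.
Again $R=O(\OPT)$.
A weight change now alters $O(1)$ functions, and a reorientation alters one.

For \textsc{Correlation Clustering} we use the reduction of~\cite{FLM} with $d+1$ labels.
An edge earns its reward if its wish is met when equal labels are read as a common cluster.
Every assignment is then a clustering of the same value.
Conversely, split the clusters of any partition into connected pieces, contract them, and color
the resulting minor properly with $d+1$ colors.
This gives an assignment of the same value.
All weights are nonnegative, so $R\le\OPT$.
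\end{proof}

\begin{proof}[of Lemma~\ref{lem:count}]
Build a graph $G'$ on $A$ by scanning $B$.
If the current vertex has two neighbors that are not yet joined in $G'$, use it to join them.
Then $G'$ is a minor of the given graph, so at most $d|A|$ vertices of $B$ are used.
The neighborhood of an unused vertex is a clique of $G'$, and together with that vertex it forms
a clique minor.
So it has size at most $h-2=a$.
Finally, a $d$-degenerate graph on $A$ has at most $2^d|A|$ nonempty cliques.
\end{proof}

\begin{proof}[of Lemma~\ref{lem:sep}]
We adapt the argument of~\cite{AST}.
Let $\sigma=\lceil\|c\|_2\rceil$; if $\sigma=0$, remove all vertices.
Call a set \emph{heavy} if it has more than half of the mass.
We may assume that some component is heavy.

We maintain a heavy connected set $U$ and disjoint, pairwise adjacent, connected sets
$B_1,\dots,B_m$ outside $U$.
They satisfy $N(U)\subseteq\bigcup_iB_i$ and $c(N(U)\cap B_i)\le h\sigma$.
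Initially $U$ is the heavy component and $m=0$.

In each round, first discard the sets $B_i$ that are not adjacent to $U$.
Then $m\le h-2$, since there is no $K_h$ minor.
For $v\in U$, let $d_i(v)$ be the least total vertex cost of a path inside $U$ from a neighbor of
$B_i$ to $v$.
There are two cases.

Suppose some $z\in U$ has $d_i(z)\le\sigma$ for all $i$.
Let $B_{m+1}$ consist of $z$ and these $m$ paths; it costs at most $h\sigma$.
If $U\setminus B_{m+1}$ has a heavy component, continue with it as $U$.
Otherwise output $N(U)\cup B_{m+1}$.

Suppose there is no such $z$.
For uniformly random $\theta\in(0,\sigma]$, the set
$\{v\in U:d_i(v)-c(v)<\theta\le d_i(v)\}$ has expected cost at most
$\sum_vc(v)^2/\sigma\le\sigma$.
For each $i$, choose $\theta_i$ for which the cost is at most $\sigma$, and let $X$ be the union
of these $m$ sets.
If $U\setminus X$ has no heavy component, output $N(U)\cup X$.

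Otherwise let $U'$ be its heavy component.
If $U'$ is adjacent to $B_i$, then $d_i<\theta_i$ throughout $U'$, by induction along paths.
So $U'$ is not adjacent to some $B_i$.
Enlarge this $B_i$ to its component $B'$ in the subgraph induced by $B_i\cup(U\setminus U')$.
Replace $U$ by the component $U''$ of $U\setminus B'$ that contains $U'$.
By the maximality of $B'$, every edge from $B'$ to $U''$ ends in $U'$, and hence starts in $X$.
So the invariant is preserved.
Also $U''\neq U$, because $B'$ absorbs a neighbor of $B_i$ in $U$.

Each round shrinks $U$, and the output costs $O(h^2\sigma)$.
\end{proof}

\begin{proof}[of Lemma~\ref{lem:small}]
Remove the at most $\delta N/2$ vertices of degree more than $\Delta=4d/\delta$.
Let $r_0=\lceil C_1\Delta^2/\delta^2\rceil$ for a large constant $C_1$.
We maintain a partition of the remaining vertices into connected parts of size at most $r_0$,
starting from singletons.
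Let $b\le dN$ be the number of edges between different parts.

In one round, contract the parts and weight each edge by its multiplicity.
Each part picks its heaviest incident edge, with ties broken by a fixed order.
The picked edges form a forest.
The contracted graph has an orientation with out-degrees at most $d$, so this forest has weight at
least $b/(2d)$.
Split it into two star forests by parity of depth, and merge parts along the heavier one.
This reduces $b$ by at least $b/(4d)$, and the merged parts have size at most $r_0+\Delta r_0^2$.

Next apply Lemma~\ref{lem:sep}, with unit costs and masses, recursively to every part larger than
$r_0$.
Separator vertices become singleton parts.
Splitting a set $U$ uses $O(1/\sqrt{|U|})$ separator vertices per vertex of $U$, and sizes halve,
so there are $O(N/\sqrt{r_0})$ separator vertices in all.
The round therefore takes time $\poly(1/\delta)N$ and replaces $b$ by at most
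\[
 \Bigl(1-\frac1{4d}\Bigr)b+O\bigl(\Delta N/\sqrt{r_0}\bigr).
\]
After $O(\log(1/\delta))$ rounds, $b\le\delta N/2$.
Remove one end of each of these $b$ edges.
\end{proof}

\end{document}
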